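# A Short Proof of Quadratic Convergence of Newton's Method for Min-Max Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Newton method of Polak, Mayne and Higgins minimizes a maximum of finitely many functions by repeatedly minimizing the maximum of their quadratic models. We give a short, self-contained proof of its convergence theorem under the original hypotheses: convex functions with locally Lipschitz Hessians, one of them strongly convex, and strict complementarity and second order sufficiency for every multiplier at the solution. From any starting point the iterates converge, the step size eventually equals one, and the rate is Q-quadratic. The proof rests on the observation that, near the solution, the model agrees with a translate of the cost function more closely than with the cost function itself. It also covers the modified method for non-convex problems, provided that the iterates have an accumulation point and that, at stationary points, strict complementarity holds and the active Hessians are sufficiently positive definite.

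## KEY WORDS

min-max problem, Newton's method, quadratic convergence, quadratic growth.

## 1. INTRODUCTION

The subject of this paper is the finite min-max problem

$$\mathbf P:\quad \min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{j\in\underline m}f^j(x),\tag{1.1}$$

where $\underline m=\{1,\dots,m\}$ and the $f^j$ are smooth. Polak, Mayne and Higgins [10] obtained a search direction for **P** by replacing each $f^j$ with its second order Taylor polynomial, and they chose the step size by an Armijo rule. Their main result for convex problems has three parts: accumulation points are stationary (Theorem 2.3 of [10]), the full-step iteration converges locally with R-order two (Theorem 3.7), and the full step is eventually accepted (Theorem 3.9). We prove all three, together with their counterparts for non-convex problems (Theorems 4.3, 5.5 and 5.7).

Earlier analyses of this iteration and its relatives are of two kinds. The first kind studies the optimality system of the subproblem. In [10], following Robinson [13], a Jacobian is shown to be invertible and an implicit function is constructed and estimated. A separate argument then handles the step size. For constrained problems the corresponding iteration is known as sequential quadratically constrained quadratic programming. Its quadratic convergence is proved by Fukushima, Luo and Tseng [5] for convex programs, and locally by Fernández and Solodov [3]. Izmailov and Solodov [7] derive it from the theory of perturbed Newton methods for generalized equations. Thus the Q-quadratic rate is not itself new.

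The second kind compares function values. At distance $t$ from the solution the model error is $O(t^3)$, so quadratic growth places the minimizer of the model within $O(t^{3/2})$ of the solution. This is much simpler, but it yields only order $3/2$. That order appears in [9, 11, 12], and the comparison is stated for more general models by Gebken and Ulbrich [6, Lemma 3.2]. Superlinear convergence under quadratic growth is also studied by Anitescu [1].

We show that the second kind of argument gives order two after one further step. The loss comes from the *values* of the Taylor remainders at the solution, which differ from one function to another. When the active gradients are affinely independent, a translation of length $O(t^3)$ cancels these differences. On the ball of radius $O(t^2)$ that matters, the remaining error is $O(t^4)$, and quadratic growth finishes the proof. We need no implicit function theorem, no Jacobian of the optimality system and no stability theorem for it. The multipliers of the subproblem play no part in the estimate of the iterates or of the step size.

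The ingredients have classical sources. The use of quadratic growth against a perturbation with a small Lipschitz constant is a standard device of perturbation analysis [2, Proposition 4.32]. The translation solves a linear system of the type used for second order corrections [4, 8], although here it occurs only in the proof. The arguments for Theorem 2.1 and Lemma 3.1 are standard and are included for completeness. Our contribution is Lemma 3.2 and the resulting proof of Theorem 3.3, which we have not found in the literature. We do not treat the algorithm in the Appendix of [10].

## 2. THE ALGORITHM (Convex Problems)

Let $A(x)\triangleq\{j\mid f^j(x)=\psi(x)\}$, let $\Sigma$ be the unit simplex in $\mathbb R^m$, and let $l(x,\mu)\triangleq\sum_j\mu^jf^j(x)$. As in [10], a pair $(\hat x,\hat\mu)\in\mathbb R^n\times\Sigma$ is a *Danskin point* if

$$\sum_j\hat\mu^j\nabla f^j(\hat x)=0,\qquad \hat\mu^j=0\quad\forall\,j\notin A(\hat x).\tag{2.1}$$

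We then call $\hat x$ *stationary* and $\hat\mu$ a *multiplier*. Stationarity is the same as $0\in\partial\psi(\hat x)$.

Given symmetric matrices $B^j(x)$, define the models

$$q_x^j(y)\triangleq f^j(x)+\langle\nabla f^j(x),y-x\rangle+\tfrac12\langle y-x,B^j(x)(y-x)\rangle,\qquad Q_x(y)\triangleq\max_{j\in\underline m}q_x^j(y),\tag{2.2}$$

and put

$$\theta(x)\triangleq\min_yQ_x(y)-\psi(x),\qquad H(x)\triangleq\operatorname*{argmin}_hQ_x(x+h).\tag{2.3}$$

For convex problems the choice is $B^j=f^j_{xx}$.

**Algorithm 2.1** ([10]).

*Data:* $x_0\in\mathbb R^n$ and $\alpha,\beta\in(0,1)$. For $i=0,1,2,\dots$:

*Step 1:* Choose any $h_i\in H(x_i)$.

*Step 2:* Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ for which

$$\psi(x_i+\lambda h_i)-\psi(x_i)\le\lambda\alpha\theta(x_i).\tag{2.4}$$

*Step 3:* Put $x_{i+1}=x_i+\lambda_ih_i$. ■

Our assumptions in Sections 2 and 3 are those of [10], with the same numbering.

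**Assumption 2.1:** Each $f^j$ is twice differentiable, with a locally Lipschitz Hessian. ■

**Assumption 2.2:** For some $k\in\underline m$ and $\eta>0$, we have $f^k_{xx}(x)\succeq\eta I$ for all $x$. ■

**Assumption 2.3:** Each $f^j$ is convex. ■

Under these assumptions, the choice $B^j=f^j_{xx}$ has the following two properties. We isolate them so that the same proofs will serve in Section 4.

**(B1)** Each $B^j(\cdot)$ is continuous and positive semidefinite, and for some $k$ and $\eta>0$ we have $B^k(x)\succeq\eta I$ for all $x$.

**(B2)** If $\hat x$ is stationary and $j\in A(\hat x)$, then $B^j(x)=f^j_{xx}(x)$ for all $x$ near $\hat x$.

By (B1), $Q_x$ is convex and coercive, so $H(x)$ is nonempty. Since $Q_x(x)=\psi(x)$, we have $\theta(x)\le0$.

**Theorem 2.1:** Suppose Assumption 2.1 and (B1) hold. Then the step size is defined at every non-stationary point, and every accumulation point of an infinite sequence constructed by Algorithm 2.1 is stationary.

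**Proof:** Let $\bar x$ be non-stationary. By separation, some $d$ satisfies $\langle\nabla f^j(\bar x),d\rangle<0$ for all $j\in A(\bar x)$. Hence $Q_{\bar x}(y)<\psi(\bar x)$ for $y=\bar x+sd$ with $s>0$ small. Fix this $y$. By continuity there are $\varepsilon>0$ and a closed ball $U$ about $\bar x$ such that

$$\theta(x)\le Q_x(y)-\psi(x)\le-\varepsilon\qquad\forall\,x\in U.$$

The directions $h\in H(x)$, $x\in U$, are bounded, because $q^k_x(x+h)\le\psi(x)$ and $B^k(x)\succeq\eta I$. Taylor's theorem, $B^j\succeq0$ and the convexity of $Q_x$ therefore give a $C>0$ such that, for all these $x,h$ and all $\lambda\in[0,1]$,

$$\psi(x+\lambda h)\le Q_x(x+\lambda h)+C\lambda^2\le\psi(x)+\lambda\theta(x)+C\lambda^2.$$

So (2.4) holds on $U$ whenever $\lambda\le\bar\lambda\triangleq\min\{1,(1-\alpha)\varepsilon/C\}$. Every step taken from $U$ is thus defined and lowers $\psi$ by at least $\alpha\beta\bar\lambda\varepsilon$. If $\bar x$ were an accumulation point, this would happen infinitely often, while the non-increasing sequence $\psi(x_i)$ would converge to $\psi(\bar x)$. This is impossible. ■

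## 3. QUADRATIC CONVERGENCE (Convex Problems)

The rate of convergence depends on two further hypotheses.

**Assumption 3.1:** Every Danskin point $(\hat x,\hat\mu)$ has $\hat\mu^j>0$ for all $j\in A(\hat x)$. ■

**Assumption 3.2:** At every Danskin point $(\hat x,\hat\mu)$, the matrix $l_{xx}(\hat x,\hat\mu)$ is positive definite on the subspace $\{d\mid\langle\nabla f^j(\hat x),d\rangle=0\ \ \forall\,j\in A(\hat x)\}$. ■

Fix a Danskin point $(\hat x,\hat\mu)$, and write $A\triangleq A(\hat x)$ and $a^j\triangleq\nabla f^j(\hat x)$. In the next two lemmas and in the proof of Theorem 3.3 we normalize so that

$$\hat x=0,\qquad\psi(0)=0.$$

Assumptions 3.1 and 3.2 enter the proof of Theorem 3.3 only through the following lemma.

**Lemma 3.1:** Suppose Assumptions 2.1, 3.1 and 3.2 hold. Then

(i) the vectors $(a^j,1)$, $j\in A$, are linearly independent;

(ii) for some $c>0$, we have $\psi(u)\ge c\|u\|^2$ for all $u$ near $0$.

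**Proof:** (i) Suppose $\sum_j\nu^j(a^j,1)=0$ with $\nu\ne0$ supported on $A$. Then $\nu$ has a negative entry. Increase $s$ from zero until an entry of $\hat\mu+s\nu$ with index in $A$ first vanishes. The result is a multiplier that violates Assumption 3.1.

(ii) Otherwise there are nonzero $u_i\to0$ with $\psi(u_i)\le\|u_i\|^2/i$ and $u_i/\|u_i\|\to d$. For $j\in A$ we have $f^j\le\psi$ and $f^j(0)=0$, so $\langle a^j,d\rangle\le0$. Since $\sum_{j\in A}\hat\mu^ja^j=0$ with positive weights, all these inner products vanish. The function $l(\cdot,\hat\mu)\le\psi$ vanishes at $0$ together with its gradient. Hence

$$\tfrac12\langle d,l_{xx}(0,\hat\mu)d\rangle=\lim_i\,l(u_i,\hat\mu)/\|u_i\|^2\le0,$$

contrary to Assumption 3.2. ■

We now compare the model with a translate of $\psi$. Below, $t>0$ is small and $\|x\|\le t$. The constants in $O(\cdot)$ are independent of $t$, of $x$ and of the point of evaluation.

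**Lemma 3.2:** Suppose Assumptions 2.1, 3.1, 3.2, (B1) and (B2) hold. For all sufficiently small $t>0$ and all $\|x\|\le t$, there exist $p\in\mathbb R^n$ and $w\in\mathbb R$ such that $\|p\|=O(t^3)$ and

$$Q_x(p+u)=\psi(u)+w+O\big(t^4+t^2\|u\|\big)\qquad\forall\,\|u\|\le t.\tag{3.1}$$

**Proof:** On the ball $\|v\|\le2t$, both $f^j(v)$ and $q^j_x(v)$ tend uniformly to $f^j(0)$ as $t\to0$. So for small $t$, only indices in $A$ attain the maxima defining $\psi$ and $Q_x$ on this ball. For $j\in A$, let $r^j\triangleq q^j_x-f^j$. By (B2) and Taylor's theorem about $x$,

$$r^j(v)=O(t^3),\qquad\nabla r^j(v)=O(t^2)\qquad\forall\,\|v\|\le2t.\tag{3.2}$$

By Lemma 3.1(i), the linear map $(p,w)\mapsto(w-\langle a^j,p\rangle)_{j\in A}$ is onto. Applying a fixed linear right inverse to $(r^j(0))_{j\in A}$, we obtain $p$ and $w$ with $\|p\|=O(t^3)$ and

$$\langle a^j,p\rangle+r^j(0)=w\qquad\forall\,j\in A.\tag{3.3}$$

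Take $t$ so small that $\|p\|\le t$, and let $\|u\|\le t$. Since $\nabla f^j=a^j+O(t)$ on the ball of radius $2t$, and by (3.2),

$$\begin{aligned}f^j(p+u)&=f^j(u)+\langle a^j,p\rangle+O(t^4),\\ r^j(p+u)&=r^j(0)+O\big(t^5+t^2\|u\|\big).\end{aligned}$$

Add these equations, use (3.3), and maximize over $j\in A$. ■

The next theorem describes a single iteration near $\hat x$. If $x_+$ minimizes $Q_x$, a *subproblem multiplier* is any $\mu_+\in\Sigma$ such that

$$\sum_j\mu_+^j\nabla q_x^j(x_+)=0,\qquad\mu_+^j=0\ \text{ whenever }\ q_x^j(x_+)<Q_x(x_+).\tag{3.4}$$

Such a vector exists because $0\in\partial Q_x(x_+)$.

**Theorem 3.3:** Suppose Assumptions 2.1, 3.1, 3.2, (B1) and (B2) hold, and let $(\hat x,\hat\mu)$ be a Danskin point. There exist $\rho,K>0$ with the following property. If $\|x-\hat x\|\le\rho$, $x_+$ is any minimizer of $Q_x$, and $\mu_+$ is any subproblem multiplier, then

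$$\|x_+-\hat x\|+\|\mu_+-\hat\mu\|\le K\|x-\hat x\|^2,\tag{3.5}$$

$$\psi(x_+)-\psi(x)\le\alpha\theta(x).\tag{3.6}$$

**Proof:** (i) *The iterate.* Let $t$, $x$ and $p$ be as in Lemma 3.2. Subtract from (3.1) its value at $u=0$ and apply Lemma 3.1(ii). For some constant $C$,

$$Q_x(p+u)-Q_x(p)\ge c\|u\|^2-C\big(t^4+t^2\|u\|\big)\qquad\forall\,\|u\|\le t.\tag{3.7}$$

Fix $R>0$ with $cR^2>C(1+R)$, and take $t\le1/R$. The right side of (3.7) is then positive on the sphere $\|u\|=Rt^2$. Since $Q_x$ is convex, $Q_x(p+u)>Q_x(p)$ outside this sphere as well. Therefore

$$\|x_+\|\le\|p\|+Rt^2=O(t^2).$$

(ii) *The multiplier.* For small $t$ we now have $\|x_+\|\le t$, so $\mu_+$ is supported on $A$. By (3.2) and part (i), $\nabla q_x^j(x_+)=a^j+O(t^2)$ for $j\in A$. Subtracting (2.1) from (3.4) gives

$$\sum_{j\in A}(\mu_+^j-\hat\mu^j)(a^j,1)=O(t^2).$$

Hence $\|\mu_+-\hat\mu\|=O(t^2)$ by Lemma 3.1(i). Letting $t$ decrease to $\|x\|$ in (i) and (ii) proves (3.5).

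(iii) *The step size.* If $x=0$, then $x_+=0$ and both sides of (3.6) vanish. Otherwise take $t=\|x\|$. By (3.2), $Q_x=\psi+O(t^3)$ on the ball of radius $2t$. Consequently

$$\theta(x)\le Q_x(0)-\psi(x)\le-ct^2+O(t^3),$$

and

$$\psi(x_+)-\psi(x)-\alpha\theta(x)=(1-\alpha)\theta(x)+O(t^3)\le-(1-\alpha)ct^2+O(t^3).$$

The last expression is negative for small $t$. ■

We can now prove the main theorem. Let $\mu_{i+1}$ be any subproblem multiplier at iteration $i$, let $\mu_0\in\mathbb R^m$ be arbitrary, and write $z_i\triangleq(x_i,\mu_i)$, with the norm $\|(x,\mu)\|\triangleq\|x\|+\|\mu\|$.

**Theorem 3.4:** Suppose Assumptions 2.1–2.3, 3.1 and 3.2 hold, and let $B^j=f^j_{xx}$. Then **P** has a unique Danskin point $\hat z=(\hat x,\hat\mu)$, and $\hat x$ solves **P**. There is a $K>0$ such that, for every $x_0$, Algorithm 2.1 constructs an infinite sequence with $z_i\to\hat z$, and

$$\lambda_i=1,\qquad\|z_{i+1}-\hat z\|\le K\|x_i-\hat x\|^2\tag{3.8}$$

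for all sufficiently large $i$. If $z_0$ is sufficiently near $\hat z$, then (3.8) holds for all $i\ge0$, and

$$\|z_i-\hat z\|\le K^{-1}\,2^{-2^i}\qquad\forall\,i\ge0.\tag{3.9}$$

**Proof:** By Assumption 2.2, $\psi$ has bounded level sets, so it has a minimizer, which is stationary. By Lemma 3.1(ii) and convexity, any stationary point is the unique minimizer of $\psi$. By Lemma 3.1(i), its multiplier is unique.

The step size is defined at $\hat x$ by Theorem 3.3, and elsewhere by Theorem 2.1. The iterates remain in a level set, so they have an accumulation point, which is $\hat x$ by Theorem 2.1.

Reduce $\rho$ in Theorem 3.3 so that $K\rho\le\frac12$. Some iterate lies within $\rho$ of $\hat x$. From that iterate on, (3.6) gives $\lambda_i=1$, and (3.5) gives (3.8) and at least halves the distance to $\hat x$ at each step. Hence $z_i\to\hat z$. If $\|z_0-\hat z\|\le\rho$, then $e_i\triangleq K\|z_i-\hat z\|$ satisfies $e_0\le\frac12$ and $e_{i+1}\le e_i^2$. This proves (3.9). ■

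**Remark 3.1:** Theorem 3.7 of [10] is phrased in terms of the iteration $z_{i+1}=Z(z_i)$. There, for $z=(x,\mu)$ near $\hat z$ and a fixed $r\in A$, the point $Z(z)$ is the unique solution $(x_+,\mu_+)$, in a given neighborhood $N$ of $\hat z$, of

$$\sum_j\mu_+^j\nabla q^j_x(x_+)=0,\qquad\sum_j\mu_+^j=1,\qquad\mu_+^j\big[q^r_x(x_+)-q^j_x(x_+)\big]=0\quad\forall\,j\ne r.$$

For $x$ near $\hat x$, (3.5) shows that any pair in Theorem 3.3 lies in $N$ and has $\mu_+^r>0$. By (3.4) it solves this system, so it equals $Z(z)$. Thus (3.9) is the conclusion of that theorem. ■

## 4. QUADRATIC CONVERGENCE (Non-Convex Problems)

For non-convex problems, the method of [10] fixes $m_0>0$ and applies Algorithm 2.1 with

$$B^j(x)\triangleq f^j_{xx}(x)+\gamma^j(x)I,\qquad\gamma^j(x)\triangleq\max\Big\{0,\ \frac{m_0}2-\lambda_{\min}\big(f^j_{xx}(x)\big)\Big\}.\tag{4.1}$$

Assumptions 2.2, 2.3 and 3.2 give way to the following hypothesis (Assumption 5.1 of [10]), in which $m_0$ is the constant of (4.1).

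**Assumption 4.1:** If $\hat x$ is stationary and $j\in A(\hat x)$, then $f^j_{xx}(\hat x)\succeq m_0I$. ■

**Theorem 4.1:** Suppose Assumption 2.1 holds, and let $\hat x$ be an accumulation point of an infinite sequence constructed by Algorithm 2.1 with the matrices (4.1). Then $\hat x$ is stationary.

If Assumptions 3.1 and 4.1 also hold, then $\hat x$ is a strict local minimizer with a unique multiplier $\hat\mu$, the sequence $z_i$ converges to $\hat z=(\hat x,\hat\mu)$, and (3.8) holds for all sufficiently large $i$. Under these assumptions, (3.8) and (3.9) hold for all $i\ge0$ whenever $z_0$ is sufficiently near a Danskin point $\hat z$.

**Proof:** The matrices (4.1) are continuous and satisfy $B^j\succeq\frac{m_0}2I$. Hence (B1) holds and Theorem 2.1 applies. Assumption 4.1 implies Assumption 3.2. It also makes $\gamma^j$ vanish near a stationary point at which $j$ is active, which is (B2). So Lemma 3.1 and Theorem 3.3 apply. The last paragraph of the proof of Theorem 3.4 does not use convexity, and it completes the proof. ■

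## 5. AN EXAMPLE

The following example shows that without the translation, quadratic growth alone cannot give more than order $3/2$.

**Example 5.1:** Let $n=1$, $f^1(x)=x^2$ and $f^2(x)=|x|^3$. Assumptions 2.1–2.3 hold, and $\psi(x)=x^2$ for $|x|\le1$. At $x=t\in(0,1)$ the models are

$$q^1_t(y)=y^2,\qquad q_t^2(y)=t^3-3t^2y+3ty^2.$$

On $[0,t/2]$ the first increases from $0$ to $t^2/4$, and the second decreases from $t^3$ to $t^3/4$. Their crossing point $x_+$ in this interval is therefore the minimizer of $Q_t$. It satisfies $x_+^2=q_t^2(x_+)\le t^3$, and hence $x_+^2=t^3+O(t^{7/2})$. The full step is accepted, because $\psi(x_+)=Q_t(x_+)$. The order of convergence is thus exactly $3/2$.

Here both gradients vanish at the solution, while the two remainders there are $0$ and $t^3$, so (3.3) has no solution. The multiplier $(\frac12,\frac12)$ is strictly positive and satisfies the second order condition. It follows that Assumptions 3.1 and 3.2, which concern every multiplier, cannot be weakened to the existence of one multiplier with both properties. ■

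## REFERENCES

[1] Anitescu, M., "A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming," *SIAM J. Optim.* 12, pp. 949–978 (2002).

[2] Bonnans, J. F. and Shapiro, A., *Perturbation Analysis of Optimization Problems*, Springer, New York (2000).

[3] Fernández, D. and Solodov, M. V., "On local convergence of sequential quadratically-constrained quadratic-programming type methods, with an extension to variational problems," *Comput. Optim. Appl.* 39, pp. 143–160 (2008).

[4] Fletcher, R., "Second order corrections for non-differentiable optimization," in *Numerical Analysis*, Lecture Notes in Mathematics 912, Springer, pp. 85–114 (1982).

[5] Fukushima, M., Luo, Z.-Q., and Tseng, P., "A sequential quadratically constrained quadratic programming method for differentiable convex minimization," *SIAM J. Optim.* 13, pp. 1098–1119 (2003).

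[6] Gebken, B. and Ulbrich, M., "Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models," arXiv:2603.23236 (2026).

[7] Izmailov, A. F. and Solodov, M. V., *Newton-Type Methods for Optimization and Variational Problems*, Springer, Cham (2014).

[8] Mayne, D. Q. and Polak, E., "A superlinearly convergent algorithm for constrained optimization problems," *Mathematical Programming Study* 16, pp. 45–61 (1982).

[9] Polak, E., *Optimization: Algorithms and Consistent Approximations*, Springer, New York (1997).

[10] Polak, E., Mayne, D. Q., and Higgins, J. E., "A superlinearly convergent algorithm for min-max problems," Memorandum UCB/ERL M86/103, University of California, Berkeley (1986).

[11] Polak, E., Mayne, D. Q., and Higgins, J. E., "On the extension of Newton's method to semi-infinite minimax problems," *SIAM J. Control Optim.* 30, pp. 367–389 (1992).

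[12] Polak, E., Qi, L., and Sun, D., "Second-order algorithms for generalized finite and semi-infinite min-max problems," *SIAM J. Optim.* 11, pp. 937–961 (2001).

[13] Robinson, S. M., "Perturbed Kuhn-Tucker points and rates of convergence for a class of nonlinear-programming algorithms," *Mathematical Programming* 7, pp. 1–16 (1974).
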